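# Differential analysis with few replicates

Claude

*Autonomous unpublished manuscript*

### Randomly picked reference genes can beat the true scaling factors

## Abstract

Expression data are observed up to one unknown scaling factor per individual. Desaulle, Hoffmann, Hainque and Rozenholc proposed to test each gene against many randomly picked sets of reference genes and to count the detections. Their benchmark is the oracle which knows the scaling factors and applies Holm's correction. We ask whether counting detections can do better than this oracle.

It can, by an unbounded factor. With $m$ genes and $\nu$ residual degrees of freedom, the oracle Student test needs effects of order $m^{1/\nu}$. For Gaussian log-expressions with equal variances, we compute the limiting power of the vote. It is positive from $\sqrt{2\log m}$ onwards, and it decreases when the reference sets grow. We then calibrate the vote so that it controls the family-wise error rate (FWER) in finite samples. This holds for all scaling factors, variances and correlations between genes, with any fixed proportion of differential genes below one half. We bound its detection threshold for each list of variances, and we prove a matching lower bound for all procedures, including those which are given the scaling factors. The threshold is $o(m^{1/\nu})$ for every limiting distribution of the variances. A variant controls the FWER for exchangeable, non Gaussian noise.

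## 1 Introduction

A transcriptomic experiment measures thousands of genes on a handful of individuals, and the measurements of each individual share an unknown multiplicative factor. Desaulle et al. (2021) avoid estimating these factors once and for all. They draw many subsets of $k$ genes, normalize by each in turn, and count how often every other gene is detected. For $k=1$ this is close to the count of significant log-ratios in ANCOM (Mandal et al. 2015) and to the graph of Curis et al. (2019). We call such a rule a *vote*.

Desaulle et al. aim at the genes which would be detected if the scaling factors were known. The fluctuations of the normalization are error terms in their analysis, and they recommend subsets with a large total expression. The theory of testing with an unknown null also measures what is lost by not knowing it (Roquain and Verzelen 2022; Kotekal and Gao 2024). We ask the opposite question: *can the fluctuations of the reference genes make the vote more powerful than the test which uses the true scaling factors?*

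The reason to expect this is geometric. With few replicates, the largest null Student statistics come from sample variances which are small by accident. Against a given reference, such an accident means that the residuals of the gene nearly coincide with those of the reference. They cannot nearly coincide with the residuals of many different references at once. A vote therefore puts a floor under the denominator of the statistic, although none of its tests does.

Explicit floors are classical. Tusher, Tibshirani, and Chu (2001) add a constant to the denominator. Smyth (2004) puts an inverse chi-square prior with $\nu_0$ degrees of freedom on the variances, and obtains a Student law with $\nu+\nu_0$ degrees of freedom. Ignatiadis and Sen (2025) remove the parametric prior and control the false discovery rate asymptotically for independent genes. Barber and Samworth (2025) and Ignatiadis and Roquain (2026) approach the same error rate through compound $p$-values and group invariance. Exact FWER control is available through resampling (Westfall and Young 1993), rotations (Langsrud 2005), or weights built on total sums of squares (Westfall, Kropf, and Finos 2004).

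All these methods start from normalized data. Even for normalized data, we know of no earlier procedure shown to combine finite-sample FWER control under arbitrary correlation with the optimal detection threshold for general variances.

We first study the vote with a fixed critical value and equal variances, where its power has an explicit limit. We then give a data-driven calibration which has both properties above and never uses the scaling factors. Its validity is proved by conditioning on the Gram matrix of the noise, a device which goes back to Läuter (1996) and was recently used for dependent Student tests by Wei (2026). The lower bound uses the mixture method of Ingster (1997).

## 2 Formulation of the problem

We observe $m$ genes on $n=n_A+n_B\ge3$ individuals from two populations $A$ and $B$. The log-expressions are modelled as

$$Y_{ij}=\log s_i+\log\mu_j^\bullet+e_{ij},$$

where $\bullet$ is the population of individual $i$ and the scaling factors $s_i$ are arbitrary. Except in Section 6, the vectors $(e_{i1},\dots,e_{im})$ are independent $\mathcal N(0,\Gamma)$, with $\Gamma$ positive definite and unknown.

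Gene $j$ is *invariant* if $\mu_j^A=\mu_j^B$, and *differentially expressed* (DE) otherwise. There are $d$ DE genes. The FWER is the probability of declaring some invariant gene DE. We write

$$\nu=n-2,\qquad \delta_j=\sqrt{n_An_B/n}\,\log(\mu_j^B/\mu_j^A),\qquad \sigma_j^2=\Gamma_{jj},\qquad \sigma_{jl}^2=\operatorname{var}(e_{ij}-e_{il}).$$

In asymptotic statements, $n$ is fixed and $m\to\infty$.

**Procedure 1 (Oracle).** *Subtract the true $\log s_i$, compute the two-sided Student $p$-value of each gene, and apply the procedure of Holm (1979) at level $\alpha$.*

**Reading guide.** Section 3 introduces the notations and bounds the power of the oracle. Section 4 treats equal variances (Theorem 1). Section 5 contains the calibrated vote, with its FWER (Theorem 2), its power (Theorem 3) and its optimality (Theorem 4). Section 6 removes the Gaussian assumption (Theorem 5), and Section 7 discusses implementation and limits. The theorems are proved in the Appendix.

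## 3 Notations

Choose an orthonormal basis of the centred vectors of $\mathbb R^n$ whose first element is the contrast between $B$ and $A$. In this basis, the centred data of gene $j$ are

$$V_j=(Z_j,W_j)=v+(\delta_j,0)+g_j\ \in\ \mathbb R\times\mathbb R^\nu .$$

The vector $v$ comes from the scaling factors and is common to all genes. The $\nu+1$ coordinates of the family $(g_j)_{j\le m}$ are independent $\mathcal N(0,\Gamma)$ vectors. Throughout, $\xi\sim\mathcal N(0,1)$ and $\zeta\sim\mathcal N(0,I_\nu)$ are independent.

Normalizing gene $j$ by gene $l$ gives $V_{jl}=(Z_{jl},W_{jl})=V_j-V_l$, from which $v$ has disappeared. The Student statistic is $\sqrt\nu\,Z_{jl}/\|W_{jl}\|$. Its two-sided $p$-value is $F(h_{jl})$, where

$$h_{jl}=\frac{\|W_{jl}\|}{\|V_{jl}\|},\qquad F(h)=\mathbb P\big(\mathrm{Beta}(\nu/2,1/2)\le h^2\big).$$

The density of this Beta law has an increasing ratio, bounded away from zero, to that of $\mathrm{Beta}(\nu/2,1)$. Hence, for some $c_\nu>0$,

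$$c_\nu h^\nu\le F(h)\le h^\nu\qquad(0\le h\le 1).\tag{1}$$

We use two inequalities of Hoeffding (1963).

- In a sample of size $r$ drawn without replacement, the number of marked items exceeds its mean by more than $\lambda r$ with probability at most $e^{-2\lambda^2r}$.
- A $U$-statistic of order $k$ with a $[0,1]$-valued kernel, computed on $N$ i.i.d. variables, differs from its mean by more than $x$ with probability at most $2e^{-2\lfloor N/k\rfloor x^2}$.

**Property 1.** *If $d\le m/2$ and $|\delta_j|=o(\sigma_jm^{1/\nu})$, the oracle declares gene $j$ with probability at most $\alpha+o(1)$.*

*Proof.* With probability at least $1-\alpha$ the oracle rejects only DE genes, and then every rejected $p$-value is at most $\alpha/(m-d)\le2\alpha/m$. By (1), rejecting $j$ then requires the ratio of $\|V_j-v\|$ to the norm of its residual part to be at least a constant times $m^{1/\nu}$. This ratio is $O_{\mathbb P}(1+|\delta_j|/\sigma_j)=o_{\mathbb P}(m^{1/\nu})$. $\square$

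## 4 The vote when the variances are equal

In this section $\Gamma=\sigma^2I$. For a set $S$ of $k$ genes not containing $j$, put

$$(Z_{jS},W_{jS})=V_j-\frac1k\sum_{l\in S}V_l .$$

We say that $S$ *votes for* $j$ if $|Z_{jS}|>t\|W_{jS}\|$. Let $\vartheta_j$ be the proportion of these sets which vote for $j$. It is the limit of the detection frequency when more and more subsets are drawn. Gene $j$ is declared DE if $\vartheta_j>f$, for a fixed $f\in(0,1)$.

For Poisson counts with a common large mean and $n_A=n_B$, this test is the first-order Gaussian approximation of the statistic of Desaulle et al. That is the null setting of their simulations.

For $y\ge0$, let $q(y)$ be the $f$-quantile of $\|\zeta+(y,0,\dots,0)\|$. Noncentral chi-square laws increase strictly with their noncentrality, so $q$ is continuous, strictly increasing and unbounded. Put $q_0=q(0)$.

**Theorem 1.** *Fix $k$ and $c>0$, let $d=o(m)$, and take $t=c\sqrt{2k\log m}\,/q_0$.*

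1. *The FWER tends to $0$ if $c>1$, and to $1$ if $c<1$.*
2. *If $|\delta_j|/(\sigma\sqrt{2\log m})\to x\in(0,\infty)$, the probability of declaring gene $j$ tends to*

$$\begin{cases}0&\text{if }x\le c,\\[1mm] \mathbb P\Big(\|\zeta\|<\dfrac{q^{-1}(xq_0/c)}{\sqrt k}\Big)&\text{if }x>c.\end{cases}$$

Taking $c$ close to $1$, the vote starts to detect at $\sigma\sqrt{2\log m}$. This is the Bonferroni threshold of an analyst who knows both the scaling factors and the variance. By Property 1, the power of the oracle at such effects does not exceed $\alpha+o(1)$.

For $x>c$, the limiting power is strictly decreasing in $k$. Making each normalization more accurate thus makes the vote worse, and single reference genes are best.

As an illustration, take $m=20\,000$, three individuals per group and $\alpha=5\%$. The first critical value of the oracle is about $39$. The first-order critical value $\sqrt\nu\,t$ of the majority vote with $k=1$ is about $4.9$.

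## 5 Testing with arbitrary variances and correlations

When the variances are unknown and unequal, the critical value has to be learnt from the data. Following Theorem 1, we use single reference genes.

### 5.1 Our procedure

Fix $\alpha,\beta\in(0,1)$ and $\varepsilon\in[0,1/2)$, and assume $d\le\varepsilon m$. Put

$$\lambda=\frac{1/2-\varepsilon}{4},\qquad a=F^{-1}\Big(\frac{\alpha\lambda^2}{4}\Big),\qquad b=\Big\lceil\frac{\lambda^2r^2}{2}\Big\rceil,$$

where the number $r$ of reference genes is any integer such that

$$\frac{1}{2\lambda^2}\log\frac{4}{\min(\alpha,\beta)}\le r\le m.\tag{2}$$

**Procedure 2 (Calibrated vote).**

1. *Draw a uniformly random set $\mathcal P$ of $r$ genes, independently of the data.*
2. *Let $\hat\rho$ be the $b$-th smallest of the distances $\|W_{ll'}\|$ over the unordered pairs of $\mathcal P$, and let*
$$\hat N(x)=\frac1r\,\#\{(j,l):\ l\in\mathcal P,\ j\ne l,\ \|W_{jl}\|\ge x\},\qquad \hat G(h)=F(h)\,\hat N\Big(\frac{a^2\hat\rho}{2h}\Big).$$
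3. *A reference $l\in\mathcal P\setminus\{j\}$ votes for $j$ if $\hat G(h_{jl})<\alpha\lambda/8$.*
4. *Declare DE the genes with more than $r/2$ votes.*

The function $\hat G$ is nondecreasing and depends only on the residuals. All votes are therefore ordinary Student tests at one common level. The quantity $\hat G(h_{jl})$ is a Bonferroni-adjusted $p$-value in which $m$ is replaced by $\hat N$. This counts only the genes noisy enough to overcome the spread $\hat\rho$ of the references.

**Theorem 2.** *For all scaling factors, all $\Gamma$, and all effects with $d\le\varepsilon m$, Procedure 2 has FWER at most $\alpha$.*

The proof uses only the rotational invariance of the noise of the invariant genes. The data of the DE genes may be arbitrary.

### 5.2 Detection rates and power

The power depends on a typical noise level $u$, and on the references not being almost identical.

**Assumption 1.** *The numbers $u>0$ and $Q\ge1$ are such that at most $\lambda m$ genes have $\sigma_l>u$, and at most a proportion $\beta\lambda^2/8$ of the pairs have $\sigma_{ll'}<u/Q$.*

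Every $\Gamma$ satisfies this for some $u$ and $Q$. For independent genes, one can take for $u$ and $u/Q$ two fixed quantiles of the $\sigma_l$.

**Definition 1.** *Let $H(x)=\sum_{j=1}^m\mathbb P(\sigma_j|\xi|>x)$ be the expected number of genes whose noise exceeds $x$. The critical effect is*

$$\tau_*=\min\{\tau\ge1:\ H(\tau u)\le\tau^\nu\}.$$

Since $H\le m$, we always have $\tau_*\le m^{1/\nu}$.

**Theorem 3.** *There is a constant $C=C(\nu,\alpha,\beta,\varepsilon)$ such that, under Assumption 1, each gene with*

$$|\delta_j|\ge C\,Q\,\tau_*\max(\sigma_j,u)$$

*is declared by Procedure 2 with probability at least $1-\beta$, whatever the effects of the other DE genes.*

**Corollary 1.** *Suppose that the empirical distribution of the $\sigma_j$ converges to a probability law on $(0,\infty)$, and that the correlations between distinct genes are at most a constant smaller than $1$. Then Assumption 1 holds for large $m$ with fixed $u$ and $Q$, and:*

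1. *$\tau_*=o(m^{1/\nu})$, whatever the limit law;*
2. *$\tau_*\asymp\sqrt{\log m}$ if the $\sigma_j$ stay in a compact subset of $(0,\infty)$;*
3. *$\tau_*\asymp m^{1/(\nu+\nu_0)}$ if $\sigma_j=(m/j)^{1/\nu_0}$ with $\nu_0>0$.*

*In particular, for any gene with $\sigma_j$ bounded away from zero, there are effects at which the vote has power at least $1-\beta$ and the oracle has power at most $\alpha+o(1)$.*

*Proof.* The bound on the correlations makes $\sigma_{ll'}$ at least a constant times $\max(\sigma_l,\sigma_{l'})$. Tightness in $(0,\infty)$ then gives $u$ and $Q$.

Tightness also gives $H(cm^{1/\nu}u)=o(m)$ for each $c>0$, which proves (1). Statement (2) follows from the Gaussian tail. For (3), $H(x)$ is the expected number of $j\le m$ with $j<m(|\xi|/x)^{\nu_0}$. This is of order $mx^{-\nu_0}$ for $1\le x\le(m/2)^{1/\nu_0}$. The last claim combines Theorem 3 with Property 1. $\square$

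The variances in (3) have the same tail exponent as Smyth's prior, and $m^{1/(\nu+\nu_0)}$ is the order of the Bonferroni critical value of his moderated statistic. The vote thus recovers the $\nu_0$ extra degrees of freedom without assuming or fitting a prior.

### 5.3 Optimality

No procedure improves on the order $\tau_*$, even with the scaling factors in hand.

**Theorem 4.** *Let the genes be independent and the scaling factors known. Fix any $\sigma_1,\dots,\sigma_m$, $u>0$ and $\gamma\in(0,1)$. Put $c=\gamma^{2/\nu}/4$, and suppose that $c\tau_*\ge2$. Consider any procedure whose FWER is at most $\alpha$ when the standard deviations are $\sigma_1,\dots,\sigma_m$ and no gene is DE.*

*Then one can change the parameters of a single gene $j$ to some $(\delta_j,\sigma_j')$ with*

$$|\delta_j|\ge c\,\tau_*\max(\sigma_j',u),$$

*in such a way that the procedure declares $j$ with probability at most $\alpha+\gamma$.*

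Changing one variance changes $H$ by at most $1$, and hence $\tau_*$ by at most a factor $2$. Theorems 3 and 4 therefore match, up to a constant and the factor $Q$, around each individual list of variances. In this sense the unknown scaling factors, the correlations and the presence of $\varepsilon m$ DE genes together cost only a constant factor.

## 6 Testing procedure for non Gaussian noise

For negative binomial counts with large means, $e_{ij}$ is approximately the logarithm of a gamma variable. The geometric argument still applies, with permutations in place of rotations. Keep $\mathcal P$ and $\hat\rho$ as in Procedure 2, and put $\hat w=\max\{\|W_{jl}\|:\ l\in\mathcal P,\ j\neq l\}$.

**Theorem 5.** *Let $n_A=n_B\ge2$ and $d\le\varepsilon m$. Suppose that the $n$ vectors $(e_{ij})_{j\text{ invariant}}$ are exchangeable, and that $V_{jl}\ne0$ almost surely for $j\ne l$. Let $l$ vote for $j$ when $h_{jl}\,\hat w<\hat\rho/n$, and declare the genes with more than $r/2$ votes. Then*

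$$\mathrm{FWER}\le e^{-2\lambda^2r}+2(1+\lambda^{-2})\Big/\binom{n}{n/2}.$$

The bound does not involve $m$. For $\varepsilon=0.1$ and $\alpha=5\%$, it is below $\alpha$ with eight individuals per group.

An invariant reference $l$ votes for $j$ as soon as $|\delta_j|>\|g_j-g_l\|(1+n\hat w/\hat\rho)$. For i.i.d. log-gamma noise, $\hat w=O_{\mathbb P}(\log m)$, and $1/\hat\rho=O_{\mathbb P}(1)$ by the argument of Appendix 8.3. Effects of order $\log m$ are then detected. By contrast, Holm's procedure applied to the oracle's two-sided permutation $p$-values rejects nothing once $m>\alpha\binom n{n/2}/2$.

## 7 Implementation and limits

Procedure 2 requires $mr$ Student tests and a sort, and the smallest admissible $r$ does not depend on $m$. Taking $r=m$ removes the randomization. Since $\hat N<m$, every $p$-value below $\alpha\lambda/(8m)$ gives a vote, so the level is never worse than a Bonferroni level by more than a constant.

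The constants come from Markov's inequality and are conservative. Theorems 2–4 settle the order of the threshold. They do not show that this particular calibration gains at current values of $m$, and we report no simulation.

The results concern log-expressions, and do not cover low counts. Effects are measured in units of $\max(\sigma_j,u)$, so the oracle can remain better for genes which are far less noisy than the typical gene.

## 8 Appendix

### 8.1 Proof of Theorem 1

Take $\sigma=1$, and write $g_j=(\xi_j,\zeta_j)$ and $\ell=\sqrt{2\log m}$.

At most a proportion $kd/(m-1)=o(1)$ of the sets $S$ contain a DE gene. Setting the effects of the genes other than $j$ to zero therefore changes $\vartheta_j$ by $o(1)$. After this change and given $g_j$, the share $\vartheta_j$ is a $U$-statistic of order $k$ with mean $\Pi(\delta_j+\xi_j,\zeta_j)$, where

$$\Pi(z,y)=\mathbb P\big(|\sqrt k\,z-\xi|>t\,\|\sqrt k\,y-\zeta\|\big).$$

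Hoeffding's inequality and a union bound give

$$\max_j|\vartheta_j-\Pi(\delta_j+\xi_j,\zeta_j)|\to0\quad\text{in probability}.\tag{3}$$

Let $\Psi(x,y)=\mathbb P(\|\sqrt k\,y-\zeta\|<xq_0/c)$. It is continuous, nondecreasing in $x$ and nonincreasing in $\|y\|$. Moreover, $\Psi(x,y)-f$ has the sign of $xq_0/c-q(\sqrt k\|y\|)$.

For fixed $\eta>0$, we have $\mathbb P(|\xi|>\eta\sqrt k\,\ell)\to0$. Hence, uniformly in $(z,y)$,

$$\Psi(|z|/\ell-\eta,\,y)-o(1)\le\Pi(z,y)\le\Psi(|z|/\ell+\eta,\,y)+o(1).\tag{4}$$

If $c>1$, take $\eta<c-1$. With probability tending to one, $\max_j|\xi_j|\le\ell$. By (3) and (4), all invariant genes then have $\vartheta_j\le\Psi(1+\eta,0)+o_{\mathbb P}(1)$, and $\Psi(1+\eta,0)<f$.

If $c<1$, take $\eta$ with $1-2\eta>c$, and then $y_0\ne0$ so small that $\Psi(1-2\eta,y_0)>f$. The number of invariant genes with $|\xi_j|>(1-\eta)\ell$ and $\|\zeta_j\|\le\|y_0\|$ is binomial, and its mean tends to infinity. With probability tending to one, such a gene exists and is declared. This proves the first statement.

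For the second, $|\delta_j+\xi_j|/\ell\to x$ in probability, so (3) and (4) give $\vartheta_j-\Psi(x,\zeta_j)\to0$ in probability. The event $\Psi(x,\zeta_j)=f$ has probability zero. The power therefore tends to $\mathbb P\big(q(\sqrt k\|\zeta\|)<xq_0/c\big)$, which is the stated limit. $\square$

### 8.2 FWER control: proof of Theorem 2

Since $\lambda\le1/8$, condition (2) gives $r\ge44$ and $\lambda r\ge1$.

Let $E_0$ be the event that $\mathcal P$ contains at most $(\varepsilon+\lambda)r=(1/2-3\lambda)r$ DE genes. By Hoeffding's inequality, $\mathbb P(E_0^c)\le e^{-2\lambda^2r}\le\alpha/4$. From now on, fix $\mathcal P$ in $E_0$.

Call a pair of distinct genes *clean* if both are invariant. The set $\mathcal P$ contains at least $r^2/16$ clean unordered pairs, which is more than $b$. Let $\rho$ be the $b$-th smallest of their norms $\|V_{ll'}\|$. Since $\|W_{ll'}\|\le\|V_{ll'}\|$,

$$\hat\rho\le\rho.\tag{5}$$

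The following deterministic lemma is the floor announced in the introduction.

**Lemma 1.** *Let $a>0$, and suppose that at most $\lambda^2r^2/2$ clean unordered pairs of $\mathcal P$ have $h_{ll'}<a$. If an invariant gene $j$ has more than $r/2$ votes, then more than $\lambda r$ of its voters $l$ are invariant and satisfy $\|W_{jl}\|\ge a\rho/2$.*

*Proof.* On $E_0$, gene $j$ has more than $3\lambda r$ invariant voters. Call such a voter *near* if $\|W_{jl}\|<a\rho/2$.

Two near voters satisfy $\|W_{ll'}\|<a\rho$, so either $\|V_{ll'}\|<\rho$ or $h_{ll'}<a$. At most $b-1<\lambda^2r^2/2$ pairs are of the first kind, and at most $\lambda^2r^2/2$ are of the second. The near voters therefore form fewer than $\lambda^2r^2$ pairs.

More than $2\lambda r$ near voters would form more than $\lambda r(2\lambda r-1)\ge\lambda^2r^2$ pairs. Hence at most $2\lambda r$ voters are near. $\square$

**Conditioning.** We condition on the Gram matrix of the vectors $g_j$ of the invariant genes. This fixes $\|V_{jl}\|$ for all clean pairs, and so fixes $\rho$.

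Applying one orthogonal matrix to all these $g_j$ preserves both their joint law and their Gram matrix. Conditionally, each clean $V_{jl}$ is thus uniform on its sphere, and $h_{jl}$ has distribution function $F$. We will use nothing about the joint law of different pairs.

**An ideal threshold.** Define

$$M(x)=\frac1r\,\#\{(j,l)\text{ clean}:\ l\in\mathcal P,\ \|V_{jl}\|\ge x\},\qquad G(h)=F(h)\,M\Big(\frac{a\rho}{2h}\Big).$$

The function $G$ is nondecreasing and right-continuous on $(0,1]$, with $G(0^+)=0$. Also

$$G(1)\ge M(\rho)\ge\frac1r\Big(\frac{r^2}{16}-\frac{\lambda^2r^2}{2}\Big)>1.$$

We may therefore set $h_0=\min\{h:G(h)\ge\alpha\lambda/4\}$ and $x_0=a\rho/(2h_0)$. Both are fixed by the conditioning, and

$$G(h_0^-)\le\alpha\lambda/4\le G(h_0).\tag{6}$$

**Three events.** We bound their conditional failure probabilities by Markov's inequality. In $E_2$ and $E_3$, the pairs $(j,l)$ have $l\in\mathcal P$.

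- $E_1$: at most $\lambda^2r^2/2$ clean unordered pairs of $\mathcal P$ have $h_{ll'}<a$. It fails with probability at most $F(a)/\lambda^2=\alpha/4$.
- $E_2$: at least half of the clean pairs with $\|V_{jl}\|\ge x_0$ have $h_{jl}\ge a$. It fails with probability at most $2F(a)\le\alpha/4$.
- $E_3$: at most $\lambda r$ clean pairs have both $\|V_{jl}\|>x_0$ and $h_{jl}<h_0$. The expected number of such pairs is $rG(h_0^-)$. By (6), $E_3$ fails with probability at most $\alpha/4$.

**Conclusion.** Suppose that the three events hold. By $E_2$, we have $\hat N(ax_0)\ge M(x_0)/2$. By (5), $a^2\hat\rho/(2h_0)\le ax_0$. With (6), this gives

$$\hat G(h_0)\ge G(h_0)/2\ge\alpha\lambda/8 .$$

Since $\hat G$ is nondecreasing, every vote has $h_{jl}<h_0$.

If an invariant gene $j$ were declared, Lemma 1 would give more than $\lambda r$ clean pairs $(j,l)$ with $h_{jl}<h_0$ and

$$\|V_{jl}\|=\frac{\|W_{jl}\|}{h_{jl}}>\frac{a\rho}{2h_0}=x_0 .$$

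This contradicts $E_3$. Adding the failure probabilities of $E_0,\dots,E_3$ gives $\mathrm{FWER}\le\alpha$. $\square$

### 8.3 Proof of Theorem 3

Probabilities are now taken over both $\mathcal P$ and the noise. We use four events, each of probability at least $1-\beta/4$.

*Enough good references.* Call $l$ *good* if it is invariant and $\sigma_l\le u$. At most $(\varepsilon+\lambda)m$ genes are not good. By Hoeffding's inequality and (2), the first event is that $\mathcal P$ contains at least $(1-\varepsilon-2\lambda)r=(1/2+2\lambda)r$ good genes.

*Control of $\hat\rho$.* Define $c_1$ by $\mathbb P(\|\zeta\|<c_1)=\beta\lambda^2/8$. For any two genes, DE or not, $W_{ll'}$ has the law of $\sigma_{ll'}\zeta$. By Assumption 1, a uniformly chosen pair has $\|W_{ll'}\|<c_1u/Q$ with probability at most $\beta\lambda^2/4$.

The expected number of such pairs in $\mathcal P$ is thus at most $\beta\lambda^2r^2/8\le b\beta/4$. By Markov's inequality, with probability at least $1-\beta/4$,

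$$\hat\rho\ge c_1u/Q.\tag{7}$$

*Control of $\hat N$.* Put $x_1=2\sqrt\nu\,\tau_*u$. If $\|W_{il}\|\ge x_1$, one of the $2\nu$ residual coordinates of $g_i$ and $g_l$ has absolute value at least $\tau_*u$. Therefore

$$\mathbb E\,\hat N(x_1)=\frac1m\sum_{l}\sum_{i\ne l}\mathbb P(\|W_{il}\|\ge x_1)\le2\nu H(\tau_*u)\le2\nu\tau_*^\nu .$$

With probability at least $1-\beta/4$,

$$\hat N(x_1)\le8\nu\tau_*^\nu/\beta.\tag{8}$$

*Control of the noise.* Put $K^2=4(\nu+1)/(\beta\lambda)$. For each $l\ne j$, Markov's inequality gives $\mathbb P(\|g_j-g_l\|>K\sigma_{jl})\le\beta\lambda/4$. With probability at least $1-\beta/4$, this happens for at most $\lambda r$ references.

Suppose that the four events hold. Choose $L=L(\nu,\alpha,\beta,\varepsilon)\ge1$ such that

$$\frac{a^2c_1L}{2}\ge2\sqrt\nu\qquad\text{and}\qquad\frac{8\nu}{\beta L^\nu}<\frac{\alpha\lambda}{8},$$

and put $h_1=1/(LQ\tau_*)$. By (7), $a^2\hat\rho/(2h_1)\ge x_1$. By (1) and (8),

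$$\hat G(h_1)\le h_1^\nu\cdot\frac{8\nu\tau_*^\nu}{\beta}<\frac{\alpha\lambda}{8}.$$

So every reference with $h_{jl}\le h_1$ votes for $j$.

Since $\sigma_{jl}\le\sigma_j+\sigma_l$, at least $(1/2+\lambda)r$ good references satisfy $\|g_j-g_l\|\le D$, where $D=2K\max(\sigma_j,u)$. Take $C=4KL$. The hypothesis on $\delta_j$ gives $|\delta_j|\ge2D/h_1\ge D+D/h_1$. For these references,

$$h_{jl}\le\frac{D}{|\delta_j|-D}\le h_1 .$$

Gene $j$ therefore has more than $r/2$ votes. $\square$

### 8.4 Proof of Theorem 4

As the scaling factors are known, take $v=0$. Put $\tau=c\tau_*\ge2$, and let $\mathbb P_j=\mathcal N(0,\sigma_j^2I_{\nu+1})$ be the null law of $V_j$.

For each $j$ we build a law $\mathbb M_j$ which is a mixture of alternatives satisfying $|\delta_j|\ge\tau\max(\sigma_j',u)$. Write $L_j=d\mathbb M_j/d\mathbb P_j$ and $J_j=\int L_j^2\,d\mathbb P_j$. The construction will ensure that

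$$\frac1{J_j}\ge\frac{1}{5\tau^\nu}\,\mathbb P(\sigma_j|\xi|>3\tau u).\tag{9}$$

*Case $\sigma_j\le2u$.* Keep $\sigma_j'=\sigma_j$ and take $\delta_j=2\tau u$. Then $J_j=\exp(4\tau^2u^2/\sigma_j^2)$. Inequality (9) follows from $\mathbb P(|\xi|>x)\le e^{-x^2/2}$.

*Case $\sigma_j>2u$.* Take $\sigma_j'=\max(u,\sigma_j/\tau)$, so that $\sigma_j'\le\sigma_j/2$. Draw $\delta_j$ from $\mathcal N(0,\sigma_j^2-\sigma_j'^2)$ conditioned on $|\delta_j|\ge\tau\sigma_j'=\max(\tau u,\sigma_j)$. The conditioning event has probability

$$\pi_j\ge\min\Big\{\mathbb P\Big(\sigma_j|\xi|\ge\frac{2\tau u}{\sqrt3}\Big),\ \mathbb P\Big(|\xi|\ge\frac2{\sqrt3}\Big)\Big\}\ge\frac15\,\mathbb P(\sigma_j|\xi|>3\tau u).$$

Without the conditioning, $Z_j$ would have exactly its null law. Its likelihood ratio is therefore at most $1/\pi_j$. The likelihood ratio of $W_j$, which is independent of $Z_j$, is at most $(\sigma_j/\sigma_j')^\nu\le\tau^\nu$. Hence $J_j\le\sup L_j\le\tau^\nu/\pi_j$, which proves (9).

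*Mixing over the genes.* Let $\Lambda=\sum_j1/J_j$. For every $\tau'\in[3\tau,\tau_*)$, Definition 1 gives $H(3\tau u)\ge H(\tau'u)>\tau'^{\,\nu}$. Thus $H(3\tau u)\ge\tau_*^\nu$, and (9) yields

$$\Lambda\ge\frac{c^{-\nu}}{5}\ge\frac{4}{5\gamma^2}.$$

Choose $j$ with probability $1/(\Lambda J_j)$, draw $V_j$ from $\mathbb M_j$, and leave the other genes unchanged. The likelihood ratio of this mixture to the global null is $\sum_jL_j/(\Lambda J_j)$. By independence, its null variance is

$$\sum_j\frac{J_j-1}{\Lambda^2J_j^2}\le\frac1\Lambda .$$

The total variation distance to the global null is therefore at most $1/(2\sqrt\Lambda)<\gamma$. Under the mixture, the procedure makes some declaration with probability at most $\alpha+\gamma$. The same holds under at least one of the alternatives being mixed. $\square$

### 8.5 Proof of Theorem 5

Fix $\mathcal P$ in $E_0$, and condition on the unordered collection of the $n$ noise vectors of the invariant genes. This fixes $\|V_{jl}\|$ for the clean pairs, and hence $\rho$. Put $a=\sqrt{2/n}$ and $\pi=2/\binom n{n/2}$.

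For a clean pair, $h_{jl}$ is conditionally distributed as the sine of the angle between a fixed line of $\mathbb R^n$ and the line of a uniform balanced sign vector. Two balanced sign vectors which are neither equal nor opposite have an absolute cosine of at most

$$1-4/n=\cos(2\arcsin a).$$

By the triangle inequality for angles between lines, at most one pair of opposite sign vectors gives $h_{jl}<a$. Hence $\mathbb P(h_{jl}<a)\le\pi$ conditionally.

By Markov's inequality, the hypothesis of Lemma 1 fails with probability at most $\pi/\lambda^2$. Let $R$ be the largest $\|V_{jl}\|$ over the clean pairs with $l\in\mathcal P$, and fix a pair attaining it. With probability at least $1-\pi$, this pair has $h_{jl}\ge a$, and then $\hat w\ge aR$.

Suppose that both events hold and that an invariant gene $j$ is declared. Lemma 1 gives an invariant voter $l$ with $h_{jl}\ge a\rho/(2R)$. By (5),

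$$h_{jl}\,\hat w\ge a^2\rho/2\ge\hat\rho/n ,$$

so $l$ does not vote for $j$, a contradiction. The FWER is at most $e^{-2\lambda^2r}+\pi/\lambda^2+\pi$. $\square$
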